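# A Fourth-Root Law for Semi-Verified Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the semi-verified model of Charikar, Steinhardt and Valiant, a learner has $k$ trusted samples and a large dataset of which only an $\alpha$-fraction is genuine. Under bounded covariance in $d$ dimensions, list decoding gives error $O(1/\sqrt\alpha)$, and the trusted samples alone give $O(\sqrt{d/k})$. We ask whether the two sources together can beat the better of these rates.

They can, by a polynomial factor. For general stochastic convex optimization and $\log(2/\alpha)\lesssim k\le d$, we give an efficient algorithm with error $O\big((d\log(2/\alpha)/k)^{1/4}\big)$. For mean estimation with polynomially small $\alpha$, a constant number of trusted samples suffices for error $d^{1/4+\varepsilon}$. We prove unconditionally that the exponent $1/4$ cannot be lowered. Under the bipartite planted clique conjecture, and for $\alpha$ polynomially smaller than $1/d$, we show that the whole rate is optimal among efficient algorithms, including its logarithm.

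## 1 Introduction

How much is a trusted sample worth when untrusted data is plentiful? Charikar, Steinhardt and Valiant (2017), henceforth CSV, introduced a model in which this can be made precise.

**Definition (semi-verified model).** The learner receives $n$ untrusted points. An unknown $\alpha n$ of them are independent draws from $p^*$. The others are chosen by an adversary who knows $p^*$ and those draws. The learner also receives $k$ verified draws from $p^*$, independent of all the untrusted points.

Write $L=\log(2/\alpha)$, and consider estimating the mean of a distribution on $\mathbb R^d$ with covariance at most $\sigma^2I$. Two strategies are known. One can list-decode the untrusted data and use the verified points to choose from the list, which gives error $O(\sigma/\sqrt\alpha)$. Or one can average the verified points, which gives $O(\sigma\sqrt{d/k})$. The first rate does not improve with $k$, and the second makes no use of the untrusted data. For $\alpha\le 1/d$ and constant $k$, neither improves on a single verified point.

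> *Can the two sources be combined to beat $\sigma\min\{1/\sqrt\alpha,\sqrt{d/k}\}$? In particular, is a dataset useful when it is so contaminated that the list-decoding guarantee is vacuous?*

**Our contributions.** The answer to both questions is yes.

- **Stochastic optimization.** In the general convex setting of CSV, we obtain error $O(\sigma(1+(dL/k)^{1/4}))$ once $k\gtrsim L$. Error $O(\rho\sigma)$ therefore costs $O(L(1+d/\rho^4))$ verified samples, instead of $d/\rho^2$. This beats both known rates when $\alpha^2dL\ll k\ll d/L$.
- **Mean estimation.** If $\alpha=d^{-A}$ and $\alpha n\ge\sqrt d$, then $O(1+A/\varepsilon)$ verified points give error $O(\sigma d^{1/4+\varepsilon})$.
- **An unconditional lower bound.** No estimator achieves a smaller exponent than $1/4$ in general, regardless of $n$ and of running time.
- **A matching computational lower bound.** Assume the bipartite planted clique conjecture. Take $n=d/\alpha$, the sample size used by CSV, and $d^{-O(1)}\le\alpha\le d^{-1-\Omega(1)}$. For all $\log^4d\le k\le d$, the best error achievable in polynomial time is
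$$\Theta\Big(\sigma\min\big\{(dL/k)^{1/4},\,(d/k)^{1/2}\big\}\Big).$$

**Technical highlights.** A batch of $m$ verified samples locates a gradient only to within $\sigma\sqrt{d/m}$. However, it supplies a direction that exposes any error much larger than $\sigma(d/m)^{1/4}$. The difficulty is that an optimization algorithm queries gradients at many adaptively chosen parameters, and we cannot afford a fresh batch for each. We show that one batch can audit an entire run of a spectral filter. Unless the run was accurate, the audit penalizes a constant fraction of the current weight and little of the good data. Hence $O(L)$ batches suffice.

The computational lower bound must produce verified samples from a distribution whose mean the reduction does not know. We draw those samples first, shift a hard instance to agree with them, and then erase the shift from the outliers.

**Related work.** CSV obtained error $O(\sigma\sqrt{L/\alpha})$ for mean estimation. They also showed that error $o(\sigma\sqrt L)$ requires $\Omega(d/L)$ verified samples when $\alpha$ is small. Diakonikolas, Kane and Stewart (2018) proved that $\Theta(\sigma/\sqrt\alpha)$ is optimal for lists whose size depends only on $\alpha$. Liu et al. (2023) give a semi-verified estimator with error $O(\sigma/\sqrt\alpha)$ and apply it to gradient descent. Their matching lower bound holds, for fixed $\alpha$, when $k=O(\log d)$.

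Chen et al. (2025) obtain high accuracy from few verified samples when $p^*$ is an identity-covariance Gaussian. Meister and Valiant (2018) study very small $\alpha$ in a constraint satisfaction model, and Chaudhuri, Li and Courtade (2025) study general heterogeneous corruption rates. We know of no earlier bound, efficient or not, that improves on $\sigma\min\{1/\sqrt\alpha,\sqrt{d/k}\}$ under a covariance assumption alone.

**Comparison of techniques.** Our inner loop is a weighted form of the SEVER filter (Diakonikolas et al., 2019), and our outer loop is multiplicative weights. Scoring examples against a validation gradient is an established idea (Ren et al., 2018; Tupitsa et al., 2024). Our contribution is the audit, which works with batches far too small to estimate that gradient.

Our mean estimator adapts convex aggregation (Nemirovski, 2000; Tsybakov, 2003). Its closest relative is due to Blanchard, Fermanian and Marienwald (2024), who aggregate sample means across tasks and exploit the fact that testing is easier than estimation in high dimensions. Our reduction uses rejection kernels (Ma and Wu, 2015; Brennan, Bresler and Huleihel, 2018).

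**Outline.** Section 2 states the results. Section 3 gives the algorithm and Section 4 analyzes it. Section 5 treats mean estimation, Section 6 proves the lower bounds, and Section 7 proves the corollaries.

## 2 Main Results and Implications

We observe differentiable convex functions $f_1,\dots,f_n$ on a compact convex set $\mathcal H\subseteq\mathbb R^d$, with $r=\max_{w\in\mathcal H}\|w\|$. All vector norms are Euclidean. Let $\bar f=\mathbb E_{p^*}[f]$, assume $\nabla\bar f=\mathbb E_{p^*}[\nabla f]$, and let $w^*$ minimize $\bar f$ over $\mathcal H$.

We assume that there are a set $I\subseteq[n]$ of size $\alpha n$ and a known $\sigma$ such that, for all $w\in\mathcal H$ and all unit vectors $u$,
$$\frac1{|I|}\sum_{i\in I}\langle\nabla f_i(w)-\nabla\bar f(w),u\rangle^2\le\sigma^2,\qquad \mathrm{Cov}_{p^*}[\nabla f(w)]\preceq\sigma^2I_d.\tag{1}$$
The first condition is the spectral norm bound $S\le\sigma$ of CSV. The second is its population version, which we need for the verified samples. We use nothing else about the untrusted functions.

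### 2.1 Main Results

**Theorem 2.1.** *Assume (1). Let $\delta\in(0,1)$, $T=\lceil128\log(2/(\alpha\delta))\rceil$ and $k\ge3T$. Algorithm 2 solves at most $nT$ weighted empirical risk minimization problems and outputs a pair $(\hat w,\hat g)$. With probability at least $1-\delta$,*
$$\langle\hat g,w-\hat w\rangle\ge0\ \text{ for all }w\in\mathcal H,\qquad \|\nabla\bar f(\hat w)-\hat g\|\le\mathcal E:=O\Big(\sigma+\sigma\big(dT/k\big)^{1/4}\Big).$$
*In that case $\bar f(\hat w)-\bar f(w^*)\le2r\mathcal E$. If $\bar f$ is $\kappa$-strongly convex, then also $\|\hat w-w^*\|\le\mathcal E/\kappa$.*

For mean estimation, a different estimator allows constant $k$ and fewer than $d$ good points.

**Theorem 2.2.** *Let $p^*$ have mean $\mu$ and covariance at most $\sigma^2I_d$, and let $k\ge6$. A convex quadratic program yields $\hat\mu$ such that, with probability at least $0.9$,*
$$\|\hat\mu-\mu\|^2\le O(\sigma^2)\Big(1+\frac d{\alpha n}+\alpha^{-3/k}\sqrt{d\min\{1,L/k\}}\Big).$$

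If $L\le k\le\alpha n\le\sqrt{dk/L}$, the error is $O(\sigma\sqrt{d/(\alpha n)})$. This is the minimax rate even for a learner who is told which points are good.

**Optimality.** The first lower bound is information-theoretic.

**Theorem 2.3.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for all large $d$. Let $\alpha=d^{-\ell}$ with $1/c\le\ell\le d^c$, let $k\le\ell^{1+c}$, and let $\alpha n$ be any positive integer. For every estimator, there are a distribution with covariance at most $\sigma^2I_d$ and an adversary for which $\|\hat\mu-\mu\|\ge\sigma d^{1/4-\varepsilon}$ with probability at least $1/2$.*

Taking $\ell=(\log d)^{2/c}$ and $k=\lfloor\ell^{1+c}\rfloor$ makes $k$ and $L$ polylogarithmic, with $k/L\to\infty$. So the exponent $1/4$ cannot be lowered, even at the cost of any fixed power of $L$.

The second lower bound uses the following conjecture of Brennan and Bresler (2020, Conjecture 2.3).

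**Conjecture (bipartite planted clique).** Let $N$ and $d$ be polynomially related, $K=o(\sqrt N)$ and $K'=o(\sqrt d)$. Consider a uniform matrix in $\{0,1\}^{N\times d}$, with or without a uniformly placed $K\times K'$ submatrix set to all ones. No randomized polynomial-time test distinguishes the two cases with advantage bounded away from zero.

**Theorem 2.4.** *Assume the conjecture, and fix $\nu\in(0,1)$. Let $\alpha,n,k$ be efficiently computable functions of $d$ with*
$$d\le\alpha n\le\alpha^{-1+\nu},\qquad n\le d^{O(1)},\qquad\log^4d\le k\le d.$$
*No polynomial-time estimator achieves*
$$\|\hat\mu-\mu\|\le\tfrac{\sqrt\nu}{80}\min\big\{(dL/k)^{1/4},(d/k)^{1/2}\big\}$$
*with probability $2/3$ for all $\mu$ and all large $d$. This holds even if $p^*=\mathcal N(\mu,I_d)$ and the outliers are independent draws from $\mathcal N(0,I_d)$.*

These bounds do not cover every regime. In particular, we do not determine the information-theoretic rate when $k$ is much larger than $L$.

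### 2.2 Implications

**List-decodable learning.** Theorem 2.1 says something even without verified data.

**Corollary 2.5.** *Assume only the first condition in (1), and let $\rho\ge1$. Using no verified samples, one can output a list of $\exp(O(L^2(1+d/\rho^4)))$ parameters. With probability at least $0.9$, one of them has excess risk $O(\rho\sigma r)$.*

For $\rho\ll1/\sqrt\alpha$, the earlier route was to guess $d/\rho^2$ good points, giving a list of size $\exp(O(Ld/\rho^2))$. At $\rho=d^{1/4}$ and $\alpha=1/d$, the list size falls from $\exp(\tilde O(\sqrt d))$ to $d^{O(\log d)}$.

**Planted partitions.** Consider the directed model of CSV with a community $I\subseteq[n]$ of size $\alpha n$. Each vertex of $I$ independently sends an edge to each vertex of $I$ with probability $a/n$, and to each other vertex with probability $b/n<a/n$. The remaining rows of the adjacency matrix are arbitrary.

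**Corollary 2.6.** *Suppose $\alpha^2n\ge10$. Given $\lceil\alpha^2nL\rceil$ verified draws from the row distribution of $I$, one can efficiently find $\hat I$ such that $|I\triangle\hat I|\le O\big(\frac a{\alpha^2(a-b)^2}\big)|I|$ with probability at least $0.9$.*

Approximate recovery is therefore possible when $(a-b)^2/a\gg\alpha^{-2}$, where CSV need $L\alpha^{-3}$. The number of verified rows is only about $\alpha L$ times the size of the community.

## 3 Algorithm

The algorithm keeps a weight on each untrusted function and works in rounds. A round first runs a filter that uses no verified data. It then spends one verified batch on auditing that run.

**Filtering.** The filter repeatedly fits a parameter and removes weight along the direction in which the gradients vary most. We make no claim that the removed weight is bad, since the good functions may carry almost none of the weight.

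> **Algorithm 1: Filter.** The input is a probability vector $\pi$ on $[n]$. Set $b_{1,i}=\pi_i$. For $s=1,2,\dots$:
>
> 1. Let $w_s$ minimize $\sum_ib_{s,i}f_i$ over $\mathcal H$, and let $Z_s=\sum_ib_{s,i}$.
> 2. Under the weights $b_{s,i}/Z_s$, let $g_s$ be the mean of the vectors $\nabla f_i(w_s)$. Let $\lambda_s$ be the top eigenvalue of their covariance, with unit eigenvector $u_s$.
> 3. If $\lambda_s\le64\sigma^2$, return the **candidate** $(w_s,g_s)$.
> 4. Set $\tau_{s,i}=\langle\nabla f_i(w_s)-g_s,u_s\rangle^2$ and $\eta_s=1/\max\{\tau_{s,i}:b_{s,i}>0\}$. Update $b_{s+1,i}=b_{s,i}(1-\eta_s\tau_{s,i})$.
> 5. If $\sum_ib_{s+1,i}\le1/2$, return the **record** $(w_j,u_j,\eta_j)_{j\le s}$.

Each update zeroes a weight, so there are at most $n$ iterations. Every iteration has $Z_s>1/2$.

**Auditing.** For a verified batch, let $v(w)$ be its average gradient at $w$. The audit assigns each function a penalty $z_i\in[0,1]$. After a record, it penalizes disagreement with the batch along the recorded directions:
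$$z_i=\min\{1,Q_i\},\qquad Q_i=\sum_s\eta_s\langle\nabla f_i(w_s)-v(w_s),u_s\rangle^2.\tag{2}$$
After a candidate $(w,g)$, it penalizes gradients that do not lean from $g$ toward $v(w)$:
$$z_i=\mathbf 1\big[\langle\nabla f_i(w)-g,u\rangle\le8\sigma\big],\qquad u=\frac{v(w)-g}{\|v(w)-g\|}.\tag{3}$$
If $v(w)=g$, take any unit vector $u$.

> **Algorithm 2: Semi-verified optimization.** Form $3T$ disjoint verified batches of size $m=\lfloor k/(3T)\rfloor$. Set $c_i=1$ for all $i$.
>
> 1. Repeat $T$ times: run Filter on $\pi=c/\|c\|_1$ and save the candidate, if there is one. Compute $z$ from a fresh batch by (2) or (3), and set $c_i\leftarrow c_i2^{-z_i}$.
> 2. Arrange the other $2T$ batches in pairs $(v_j,v_j')$. Return a saved candidate $(w,g)$ minimizing $\operatorname{median}_{j\le T}\langle v_j(w)-g,\,v_j'(w)-g\rangle$. If none was saved, return anything.

## 4 Approach and Proof Outline

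Fix the untrusted functions, so that only the verified samples are random. Put
$$\rho_0=64\sigma\max\{1,(d/m)^{1/4}\}.$$
The *error* of a candidate $(w,g)$ is $\Delta=\nabla\bar f(w)-g$. Call the candidate *accurate* if $\|\Delta\|\le\rho_0$.

### Warm-up: Why a Fourth Root

The vector $v(w)-g$ equals $\Delta$ plus noise of length about $\sigma\sqrt{d/m}$. When the noise dominates, the direction in (3) has $\langle\Delta,u\rangle\approx\|\Delta\|^2/(\sigma\sqrt{d/m})$. Along $u$, the good gradients cluster within $O(\sigma)$ of $\nabla\bar f(w)$, and the gradients kept by the filter cluster within $O(\sigma)$ of $g$. The two clusters separate once $\|\Delta\|^2\gg\sigma^2\sqrt{d/m}$.

### Proof Overview

Every audit penalizes a constant fraction of the weight, whatever the batch contains.

**Lemma 4.1.** *In every round, $\sum_i\pi_iz_i\ge1/4$.*

The good functions receive a much smaller penalty, unless the round has already succeeded. Write $\bar z=\frac1{|I|}\sum_{i\in I}z_i$.

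**Lemma 4.2.** *Condition on all earlier rounds. If Filter does not return an accurate candidate, then $\mathbb E[\bar z]\le1/16$.*

The good functions start with an $\alpha$-fraction of the weight, so this imbalance cannot last for more than $O(L)$ rounds.

**Lemma 4.3.** *With probability at least $1-\delta/2$, some round produces an accurate candidate.*

Finally, the size of an error can be tested at the same scale.

**Lemma 4.4.** *Condition on the saved candidates, and suppose one is accurate. With probability at least $1-\delta/2$, the selected candidate has $\|\Delta\|\le\sqrt3\rho_0$.*

### Proof of Lemma 4.1

Suppose Filter returns a candidate at iteration $s$. Under the weights $b_{s,i}/Z_s$, the variable $\langle\nabla f_i(w)-g,u\rangle$ has mean zero and variance at most $64\sigma^2$, for every unit $u$. By Cantelli's inequality, it is at most $8\sigma$ with probability at least $1/2$. Since $b_{s,i}\le\pi_i$, we get $\sum_i\pi_iz_i\ge Z_s/2\ge1/4$.

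Now suppose Filter returns a record. Iteration $s$ removes weight $\eta_sZ_s\lambda_s$, so
$$\tfrac12\le\sum_s\eta_sZ_s\lambda_s\le1.\tag{4}$$
Define
$$D=\sum_s\eta_s\langle g_s-v(w_s),u_s\rangle^2,\qquad R_i=\sum_s\eta_sb_{s,i}\langle\nabla f_i(w_s)-v(w_s),u_s\rangle^2.$$
The bias–variance decomposition, (4) and $Z_s>1/2$ give
$$\sum_iR_i=\sum_s\eta_sZ_s\big(\lambda_s+\langle g_s-v(w_s),u_s\rangle^2\big)\ge\frac{1+D}2.$$
We bound each $R_i$ in two ways. First, $R_i\le\pi_iQ_i$. Second, $\sum_s\eta_sb_{s,i}\tau_{s,i}$ is the total weight removed from $i$, and is therefore at most $\pi_i$. Hence
$$R_i\le2\sum_s\eta_sb_{s,i}\tau_{s,i}+2\pi_iD\le2(1+D)\pi_i.$$
Together these give $R_i\le2(1+D)\pi_iz_i$. Summing over $i$ and cancelling $1+D$ proves the lemma. ∎

### Proof of Lemma 4.2

The output of Filter is determined by earlier rounds. For each parameter $w$ in it, $\xi(w)=v(w)-\nabla\bar f(w)$ therefore has mean zero and covariance at most $(\sigma^2/m)I_d$.

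For a record, (4) and $Z_s\lambda_s>32\sigma^2$ imply $\sum_s\eta_s\le1/(32\sigma^2)$. By (1),
$$\mathbb E[\bar z]\le\frac1{|I|}\sum_{i\in I}\mathbb E[Q_i]\le\sum_s\eta_s\Big(\sigma^2+\frac{\sigma^2}m\Big)\le\frac1{16}.$$

For a candidate with $\|\Delta\|>\rho_0$, write $\xi=\xi(w)$ and consider the event
$$|\langle\Delta,\xi\rangle|\le\frac{\|\Delta\|^2}2\quad\text{and}\quad\|\xi\|\le\frac{\|\Delta\|^2}{64\sigma}.$$
By Markov's inequality for the squares, it fails with probability at most
$$\frac{4\sigma^2}{m\|\Delta\|^2}+\frac{64^2\sigma^4d}{m\|\Delta\|^4}\le\frac1{1024}+\frac1{4096}.$$
On this event, $\|\Delta\|\ge64\sigma$ gives $\|\Delta+\xi\|\le\|\Delta\|^2/(32\sigma)$. Since $v(w)-g=\Delta+\xi$,
$$\langle\Delta,u\rangle=\frac{\|\Delta\|^2+\langle\Delta,\xi\rangle}{\|\Delta+\xi\|}\ge16\sigma.$$
Thus $z_i=1$ forces $\langle\nabla f_i(w)-\nabla\bar f(w),u\rangle\le-8\sigma$. By (1), which holds for all $u$ simultaneously, this occurs for at most $1/64$ of $I$. Hence $\mathbb E[\bar z]\le\frac1{64}+\frac1{1024}+\frac1{4096}<\frac1{16}$. ∎

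### Proof of Lemma 4.3

Let $\bar z_t$ be the value of $\bar z$ in round $t$. Since $2^{-z}\le1-z/2$ on $[0,1]$, Lemma 4.1 shows that the final total weight is at most $n(7/8)^T$. By Jensen's inequality, the final weight of $I$ is at least $\alpha n\,2^{-\sum_t\bar z_t}$. So we always have
$$\sum_t\bar z_t\ge T\log_2(8/7)-\log_2(1/\alpha)\ge0.19\,T-T/16>T/8.$$
Let $X_t=0$ if round $t$ produces an accurate candidate, and $X_t=\bar z_t$ otherwise. Then $X_t\in[0,1]$, and its conditional mean is at most $1/16$ by Lemma 4.2. If no candidate is accurate, then $\sum_tX_t>T/8$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-T/128}\le\delta/2$. ∎

### Proof of Lemma 4.4

Fix a candidate and put $M=\max\{\|\Delta\|^2,\rho_0^2\}$. One pair of batches, with noise vectors $\xi$ and $\xi'$, gives the value
$$\|\Delta\|^2+\langle\Delta,\xi\rangle+\langle\Delta,\xi'\rangle+\langle\xi,\xi'\rangle.$$
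The three random terms are centered and uncorrelated. Their total variance is at most
$$\frac{2\sigma^2\|\Delta\|^2}m+\frac{\sigma^4d}{m^2}\le\Big(\frac2{64^2}+\frac1{64^4}\Big)M^2\le\frac{M^2}{2000}.$$
So the value is within $M/2$ of $\|\Delta\|^2$, except with probability $1/500$. The median has the same accuracy, except with probability $2^T500^{-T/2}\le10^{-T}$. A union bound over the candidates costs $T10^{-T}\le\delta/2$.

When all the medians have this accuracy, an accurate candidate scores at most $\frac32\rho_0^2$. A candidate with $\|\Delta\|^2>3\rho_0^2$ scores more than $\frac32\rho_0^2$, and is not selected. ∎

### Proof of Theorem 2.1

Lemmas 4.3 and 4.4 give the gradient bound with $\mathcal E=\sqrt3\rho_0$. This has the stated order because $m\ge k/(6T)$. The inequality $\langle\hat g,w-\hat w\rangle\ge0$ is the optimality condition for Step 1 of Filter. Therefore
$$\langle\nabla\bar f(\hat w),\hat w-w^*\rangle\le\langle\nabla\bar f(\hat w)-\hat g,\hat w-w^*\rangle\le\mathcal E\|\hat w-w^*\|\le2r\mathcal E.$$
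By convexity, the left side is at least $\bar f(\hat w)-\bar f(w^*)$. Under strong convexity it is at least $\kappa\|\hat w-w^*\|^2$, since $\langle\nabla\bar f(w^*),\hat w-w^*\rangle\ge0$. ∎

## 5 Sharper Bounds for Mean Estimation

For a convex combination $x_c=\sum_ic_ix_i$ of the untrusted points,
$$\|x_c-\mu\|^2-\|\mu\|^2=\|x_c\|^2-2\sum_ic_i\langle x_i,\mu\rangle.$$
Only the scalars $\langle x_i,\mu\rangle$ are unknown on the right, and the verified data can estimate each of them. We cap the weights at $2/(\alpha n)$, as in the outlier removal step of CSV. The estimates then need to be good only on average, which avoids a union bound over the $n$ points.

**The estimator.** Translate so that the first verified point is the origin. Let $B$ be the largest odd integer not exceeding $\min\{k-1,L+7\}$. From the other verified points, form $B$ batches of size $m=\lfloor(k-1)/B\rfloor$, with means $v_1,\dots,v_B$. Put
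$$A=\{i:\|x_i\|\le20\sigma\sqrt d\},\qquad s_i=\operatorname{median}_j\langle x_i,v_j\rangle.$$
Output $\hat\mu=x_c$, where $c$ minimizes $\|x_c\|^2-2\sum_ic_is_i$ over probability vectors supported on $A$ with $c_i\le2/(\alpha n)$.

### Proof of Theorem 2.2

Let $G$ be the set of good points within $10\sigma\sqrt d$ of $\mu$. A draw from $p^*$ lies outside this ball with probability at most $0.01$. So, except with probability $0.03$, we have $\|\mu\|\le10\sigma\sqrt d$ and $|G|\ge\alpha n/2$. The uniform distribution on $G$ is then feasible.

Given the index set $G$, its points are independent draws from $p^*$ conditioned on the ball. The second moment matrix of this law about $\mu$ is at most $2\sigma^2I_d$. The average $x_G$ of these points thus satisfies $\mathbb E[\|x_G-\mu\|^2\mid G]\le2\sigma^2(1+d/|G|)$. Except with a further probability $0.01$,
$$\|x_G-\mu\|^2=O\big(\sigma^2(1+d/(\alpha n))\big).\tag{5}$$

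Now condition on the untrusted data and the origin. Let $e_i=s_i-\langle x_i,\mu\rangle$ and $\beta=20\sigma^2\sqrt{d/m}$. For $i\in A$, each $\langle x_i,v_j\rangle$ has standard deviation at most $\beta$. A deviation of the median requires at least $B/2$ batches to deviate, so $\Pr[|e_i|>t\beta]\le(2/t)^B$ for $t\ge1$. Integrating gives $\mathbb E|e_i|^p\le2(2\beta)^p$ for $p=B/2$.

With probability at least $0.99$, we therefore have $\sum_{i\in A}|e_i|^p\le200n(2\beta)^p$. By Jensen's inequality, every feasible $c$ then satisfies
$$\sum_ic_i|e_i|\le\Big(\sum_ic_i|e_i|^p\Big)^{1/p}\le2\beta(400/\alpha)^{2/B}.$$
Comparing the minimizer with the uniform distribution on $G$ yields
$$\|\hat\mu-\mu\|^2\le\|x_G-\mu\|^2+8\beta(400/\alpha)^{2/B}.$$
Finally, $B\ge\min\{2k/3,L\}$ gives $\alpha^{-2/B}\le e^2\alpha^{-3/k}$. Also $B\ge5$ and $1/m=O(\min\{1,L/k\})$. Combining these facts with (5) proves the theorem. ∎

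## 6 Lower Bounds

For Theorem 2.3, the mean encodes a low-degree polynomial, and a sample reveals its restriction to a random affine subspace. Such subspaces are pairwise independent, which bounds the covariance. There are few possible restrictions, so the adversary can supply all of them. When the subspaces have just under half the ambient dimension, $k$ true restrictions do not determine the polynomial.

For Theorem 2.4, we use the following lemma twice: once to turn bits into Gaussians, and once to hide a shift. Let $\varphi_y$ denote the density of $\mathcal N(y,I)$, in any dimension.

**Lemma 6.1.** *Let $\gamma\le1/2$ and $0<\|y\|^2\le\log(1/\gamma)$. Let $R_{y,\gamma}$ be the density proportional to $(\varphi_0-\gamma\varphi_y)_+$. It can be sampled by rejection from $\varphi_0$ with acceptance probability at least $1/2$, and*
$$\mathrm{TV}\big(\gamma\varphi_y+(1-\gamma)R_{y,\gamma},\ \varphi_0\big)\le\gamma\exp\Big(-\frac{\log^2(1/\gamma)}{8\|y\|^2}\Big).$$

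### Proof of Theorem 2.3

**Parameters.** Fix an integer $h\ge1$ with $1/(4h+4)<\varepsilon$. Let $q$ be the largest power of two with $q^{2h+2}\le d$. Let $t$ be the largest integer with $D_0:=\binom{t+h}h\le\ell$, and put $D=\binom{t+2h+1}{2h+1}$. These are the dimensions of the spaces of polynomials of degree at most $t$ in $h$ and in $2h+1$ variables.

Take $c\le1/(4h+4)$. Then $t\le\ell\le q/2$ for large $d$. Maximality of $t$ gives $\ell<(2t+2)^h$, and so
$$D\ge\frac{(t+1)^{2h+1}}{(2h+1)!}\ge\frac{\ell^{2+1/h}}{2^{2h+1}(2h+1)!}.$$
Since $kD_0\le\ell^{2+c}$ and $\ell\ge1/c$, a sufficiently small $c$ ensures $kD_0<D$.

**The distributions.** Index $q^{2h+2}$ of the standard basis vectors as $e_{z,a}$, with $z\in\mathbb F_q^{2h+1}$ and $a\in\mathbb F_q$. For an affine map $\phi:\mathbb F_q^h\to\mathbb F_q^{2h+1}$ and an $h$-variate polynomial $Q$ of degree at most $t$, define
$$x(\phi,Q)=\sigma q^{(h+1)/2}\sum_{y\in\mathbb F_q^h}e_{\phi(y),Q(y)}.$$
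For a $(2h+1)$-variate polynomial $P$ of degree at most $t$, let $p_P$ be the law of $x(\phi,P\circ\phi)$, where $\phi$ is uniform among all affine maps.

The points $\phi(y)$ are uniform and pairwise independent. Hence the mean of $p_P$ is $\mu_P=\sigma q^{-(h+1)/2}\sum_ze_{z,P(z)}$, and for each unit vector $u$,
$$\mathrm{Var}\,\langle x,u\rangle\le\sigma^2q^{h+1}\cdot q^h\cdot q^{-(2h+1)}\sum_zu_{z,P(z)}^2\le\sigma^2.$$
By the Schwartz–Zippel lemma, distinct $P$ and $P'$ differ on at least half of their domain. Therefore $\|\mu_P-\mu_{P'}\|\ge\sigma q^{h/2}$.

**The adversary.** Choose $P$ uniformly and let $p^*=p_P$. For each good point, the adversary draws $\phi$ from its conditional law given that point and $P$. It adds $x(\phi,Q)$ for every $Q\ne P\circ\phi$. This gives $\alpha n\,q^{D_0}\le n$ points in total. It pads the dataset with zeros and shuffles it.

The resulting multiset is a function of the maps $\phi$ alone. These are uniform and independent given $P$, so the untrusted data is independent of $P$.

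Now reveal to the learner the map $\phi$ and the restriction $P\circ\phi$ behind each verified point. This imposes at most $kD_0<D$ linear conditions, so the posterior of $P$ is uniform on at least $q$ polynomials. An open ball of radius $\sigma q^{h/2}/2$ contains at most one of their means. With probability at least $1-1/q$, the error is thus at least
$$\tfrac12\sigma q^{h/2}=\Omega_h\big(\sigma d^{1/4-1/(4h+4)}\big),$$
which exceeds $\sigma d^{1/4-\varepsilon}$ for large $d$. ∎

### Proof of Lemma 6.1

The acceptance probability is $\int(\varphi_0-\gamma\varphi_y)_+\ge1-\gamma$. The same inequality shows that the mixture density is at most $\max\{\varphi_0,\gamma\varphi_y\}$. The total variation distance is therefore at most
$$\int(\gamma\varphi_y-\varphi_0)_+\le\gamma\Pr_{\varphi_y}\big[\log(\varphi_y/\varphi_0)>\log(1/\gamma)\big].$$
Under $\varphi_y$, the log-likelihood ratio has law $\mathcal N(\|y\|^2/2,\|y\|^2)$. The Gaussian tail bound finishes the proof. ∎

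### Proof of Theorem 2.4

Suppose such an estimator exists. We use it to detect a planted submatrix. As usual for reductions to Gaussian problems, we allow real arithmetic and Gaussian sampling.

**Parameters.** Set
$$K=\alpha n,\qquad N=\lceil K^2\log d\rceil,\qquad K'=\Big\lfloor\frac{\sqrt d}{\log^{1/4}d}\Big\rfloor,\qquad\gamma=\frac{2N}{n-K},$$
$$\theta=\frac\nu{16}\min\Big\{\frac1k,\sqrt{\frac L{dk}}\Big\},\qquad\theta'=\frac\theta{1+k\theta}\in[\theta/2,\theta].$$
The conjecture applies to $(N,d,K,K')$. The hypotheses give $L=\Theta(\log d)$ and, for large $d$, $\gamma\le5\alpha^\nu\log d$. Hence, for large $d$,
$$\log N\le3L,\qquad\log(1/\gamma)\ge\nu L/2.\tag{6}$$

Consider the experiment in which $\mu\sim\mathcal N(0,\theta I_d)$ and the verified points $v_1,\dots,v_k$ are independent draws from $\mathcal N(\mu,I_d)$. By Gaussian conjugacy,
$$\mu=y+\mu',\qquad y=\theta'\sum_jv_j,\qquad\mu'\sim\mathcal N(0,\theta'I_d)\text{ independent of }v_1,\dots,v_k.\tag{7}$$
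The vector $y$ is a centered Gaussian with covariance at most $k\theta^2I_d$. With probability $1-o(1)$,
$$\|y\|^2\le2dk\theta^2\le\nu^2L/128.\tag{8}$$

**The reduction.** Given an $N\times d$ binary matrix, proceed as follows.

1. Draw $v_1,\dots,v_k$ from their joint marginal law in the experiment above, and compute $y$. Independently draw $\zeta\sim\mathcal N(0,\theta'I_d)$ and a Haar orthogonal matrix $U$. Put $\tau=\|\zeta\|/\sqrt{K'}$.
2. Independently replace each entry $1$ by a draw from $\mathcal N(\tau,1)$, and each entry $0$ by a draw from $R_{\tau,1/2}$. Map each resulting row $x$ to the point $y+Ux$.
3. Draw $M\sim\mathrm{Bin}(n-K,\gamma)$. Add $M-(N-K)$ draws from $\varphi_y$ and $n-K-M$ draws from $R_{y,\gamma}$. Shuffle the resulting $n$ points.
4. Run the estimator with verified points $v_1,\dots,v_k$. Let $\hat\Gamma$ index the $K'$ largest coordinates of $\hat z=U^\top(\hat\mu-y)/\tau$.
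5. Accept if at least $K$ rows of the input have at least $0.9K'$ ones in the columns $\hat\Gamma$.

Since $\mathbb E[M]=2N$, we have $M\ge N$ with probability $1-o(1)$. Also, with probability $1-o(1)$,
$$d\theta/4\le\|\zeta\|^2\le2d\theta.$$
The test rejects if either of these events fails, if (8) fails, or if some rejection sampler uses more than $d$ trials. Together these have probability $o(1)$. Because $k\ge\log^4d$, the bound on $\|\zeta\|$ gives $\tau^2=O(\log^{-5/4}d)$.

**Null case.** Acceptance requires a $K\times K'$ submatrix of density at least $0.9$. By Hoeffding's inequality, one exists with probability at most $N^Kd^{K'}e^{-0.32KK'}=o(1)$.

**Planted case.** Let $\Gamma$ be the set of planted columns, and define $\mu'=\tau U\mathbf 1_\Gamma$ and $\mu=y+\mu'$. The vector $\mu'$ has a uniform direction and an independent length $\|\zeta\|$, and it is independent of the verified points. So $(\mu,v_1,\dots,v_k)$ has exactly the law in (7).

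Condition on the verified points, $\zeta$, $U$ and the planted position. The planted entries are exactly $\mathcal N(\tau,1)$ after Step 2. By Lemma 6.1, each other entry is within total variation $\exp(-\Omega(\log^{5/4}d))$ of $\mathcal N(0,1)$. There are polynomially many entries. Up to total variation $o(1)$, Step 2 therefore yields $K$ draws from $\varphi_\mu$ and $N-K$ draws from $\varphi_y$, all independent.

After Step 3, the outliers consist of $M$ draws from $\varphi_y$ and $n-K-M$ draws from $R_{y,\gamma}$. As a multiset, these are $n-K$ independent draws from $\gamma\varphi_y+(1-\gamma)R_{y,\gamma}$. By Lemma 6.1, (6) and (8), their total variation distance from $n-K$ standard Gaussians is at most
$$(n-K)\gamma e^{-4L}=2Ne^{-4L}=o(1).$$

The untrusted data is thus $o(1)$-close to a shuffle of $\alpha n$ draws from $\mathcal N(\mu,I_d)$ and $n-\alpha n$ draws from $\mathcal N(0,I_d)$. This law depends on the conditioned variables only through $\mu$. The estimator therefore receives, up to total variation $o(1)$, a valid instance in which the verified and untrusted data are independent given $\mu$.

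With probability at least $2/3-o(1)$, it follows that
$$\|\hat\mu-\mu\|\le\frac{\sqrt\nu}{80}\sqrt{\frac{16d\theta}\nu}\le\frac{\|\zeta\|}{10},$$
and hence $\|\hat z-\mathbf 1_\Gamma\|^2\le K'/100$. Pair each $i\in\hat\Gamma\setminus\Gamma$ with a distinct $j\in\Gamma\setminus\hat\Gamma$. Since $\hat z_i\ge\hat z_j$, each pair contributes $\hat z_i^2+(1-\hat z_j)^2\ge1/2$ to this squared distance. So $|\hat\Gamma\setminus\Gamma|\le K'/50$, and the $K$ planted rows make the test accept. This contradicts the conjecture. ∎

## 7 Applications

### Proof of Corollary 2.5

We follow CSV's reduction from verified samples to lists. Let $p'$ be the uniform distribution on $\{f_i:i\in I\}$. By the first condition in (1), its mean gradient is within $\sigma$ of $\nabla\bar f$ everywhere. Centering only decreases second moments, so both conditions in (1) hold with $p'$ in place of $p^*$.

Take $\delta=1/2$ and $k=3T\lceil d/\rho^4\rceil$. Run Algorithm 2 with $k$ independent uniform draws from the untrusted functions as its verified set. With probability $\alpha^k$ they all lie in $I$, and conditionally they are independent draws from $p'$.

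So with probability at least $\alpha^k/2$, Theorem 2.1 gives $\|\nabla\bar f(\hat w)-\hat g\|=O(\rho\sigma)$. The last step of its proof then bounds the excess risk by $O(\rho\sigma r)$. Repeating $\lceil5\alpha^{-k}\rceil$ times gives the list, with failure probability at most $e^{-5/2}<0.1$. ∎

### Proof of Corollary 2.6

The good rows are independent, lie in dimension $d=n$, and have covariance at most $(a/n)I_n$. Their mean $\mu$ equals $a/n$ on $I$ and $b/n$ elsewhere. We have $k\ge\max\{6,L\}$ and $\sqrt{dL/k}\le1/\alpha$. Theorem 2.2 therefore gives $\|\hat\mu-\mu\|^2=O(a/(\alpha n))$.

Let $\hat I=\{j:\hat\mu_j\ge(a+b)/(2n)\}$. Each vertex of $I\triangle\hat I$ contributes at least $(a-b)^2/(4n^2)$ to $\|\hat\mu-\mu\|^2$. Hence $|I\triangle\hat I|=O\big(an/(\alpha(a-b)^2)\big)$, as required. ∎
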